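# Fairness and In-Order Delivery for Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-layer control can bring a stochastic network within $O(1/V)$ of optimal utility with $O(V)$ backlog, but it uses multiple paths and delivers packets out of order. We determine how much reordering this performance requires in the worst case. For every packet network with i.i.d. finite-state channels and arrivals, we construct a centralized policy with the same utility and backlog orders whose resequencing backlog is $O(1)$ on average and $O(\log V)$ at all times. If packets on a common route cannot overtake each other, we achieve $O(\sqrt V)$ and $O(\sqrt{V\log V})$. If sources must transmit in sequence, we achieve $O(V)$. The constants depend on the network. A single four-node example shows that no causal policy improves any of these orders. The logarithmic lower bound holds under arbitrary network coding, and the square-root bounds hold under arbitrary coding at the source.**

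***Index Terms*—Flow control, multipath routing, network coding, queueing analysis, resequencing, stochastic optimization.**

## I. Introduction

A session in a network of wireless, satellite, and wireline links often needs several paths to obtain its fair rate. Its packets then reach the destination out of order and must be held there until the gaps are filled. Receivers have limited room for such packets, and transport protocols may mistake a long gap for a loss. It is therefore important to know whether optimal fairness is compatible with nearly in-order delivery.

We study this question in the model of Neely, Modiano, and Li [1]. Session $m$ has arrival rate $\lambda_m$ and a continuous, non-negative, non-decreasing, concave utility function $g_m$. With $\Lambda$ denoting the network capacity region, the optimal utility $g^*$ is the value of

$$
\text{Maximize: } \sum_m g_m(r_m)\qquad \text{Subject to: } (r_m)\in\Lambda,\quad 0\le r_m\le\lambda_m. \tag{1}
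$$

The algorithms CLC1 and CLC2 of [1] achieve utility $g^*-O(1/V)$ with average backlog $O(V)$. To keep delivery close to first-in first-out (FIFO), [1, Sec. III] suggests confining traffic to prescribed paths or trees. This can cost a constant fraction of the utility.

We show that routes need not be confined, and we find the least reordering that remains. Call a policy *order-preserving* if packets of a session that share a route never overtake each other. Call it *sequential* if each source transmits the packets of a session in order of admission. Table I gives the optimal worst-case resequencing backlog at utility gap $O(1/V)$, for causal policies and i.i.d. channels and arrivals.

**Table I.** Optimal worst-case resequencing backlog.

| Class of policies | Time average | Peak |
|---|---|---|
| Sequential | $\Theta(V)$ | $\Theta(V)$ |
| Order-preserving | $\Theta(\sqrt V)$ | $\Theta(\sqrt{V\log V})$ |
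| Unrestricted | $\Theta(1)$ | $\Theta(\log V)$ |

The upper bounds hold in every fixed packet network, for arrival rates inside or outside $\Lambda$. They use $O(V)$ backlog, including packets held at the source, and no coding, duplication, or dropping of admitted packets. Unlike the algorithms of [1], ours are centralized. The lower bounds hold on one four-node network and permit unlimited backlog. The first row applies to CLC1 and CLC2 with FIFO source queues.

Previous improvements of the tradeoff in [1] concern delay and buffer size. Under additional conditions, logarithmic or polylogarithmic tradeoffs are obtained by a modified Lyapunov method in [2] and by last-in first-out service in [3]. Neither work bounds reordering. The reordering caused by backpressure routing is treated at the system level in [4]. Resequencing behind parallel queues with state-independent routing is analyzed in [5]–[7], and coding is proposed as a remedy for switches in [8].

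The closest work is on multipath transport. Sending packets out of order so that they arrive in order is proposed in [9]. Garcia-Saavedra, Karzand, and Leith [10] combine such scheduling with coding at the source. They assume order-preserving paths that are used in every slot, and leave open the tradeoff obtained by giving up transmission opportunities. The second row of Table I limits every end-to-end method that runs over FIFO relays. We are not aware of earlier matching bounds between utility and reordering.

The main contribution of this paper is the separation between the three rows. In particular, two static priority classes inside the network remove a growth in average reordering that no action at the source can remove. Our policy commits half of the packets to routes far in advance and routes the other half at the last moment. This resembles base-surge sourcing in inventory theory [11], and it draws on the principle that a portion of flexible traffic can balance parallel queues [12].

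Section II introduces the four-node example. Sections III and IV present and analyze the algorithms. Section V proves the lower bounds, and Section VI removes the need to know the channel and arrival statistics.

## II. A Two-Relay Example

Consider an infinitely backlogged source that reaches its destination through two parallel relays $a$ and $b$. Each relay has a *first hop* from the source and a *last hop* to the destination. In every slot, each of the four links is independently ON with probability $1/2$. An ON link can carry one packet, and the links do not interfere. Let $g(r)=r$, so that $g^*=1$. Confining the session to one route gives FIFO delivery but halves the optimal utility.

The following informal argument, made precise in Section V, explains Table I. To reach throughput $1-1/V$, nearly every ON slot must be used. Each relay backlog then behaves like an unbiased random walk, and it must typically be of order $V$ if the relay is seldom to run empty.

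If the source transmits in sequence, the first-hop channels decide which packets go to which relay. The last-hop channels do not follow that pattern. Their discrepancy is another random walk, and it too must be allowed a range of order $V$.

A source that transmits out of sequence can instead give each relay the packet that should be due when it reaches the head of the queue. With FIFO relays, this is a prediction about $V$ slots ahead, and its error is of order $\sqrt V$.

If some packets may overtake the queue, the source can correct this error shortly before delivery. We now develop this idea for general networks.

## III. Network Control With Near-FIFO Delivery

The network has $N$ nodes and directed links. In slot $t$ the controller observes the channel state $\vec S(t)$ and chooses link rates $\vec\mu(t)\in\Gamma_{\vec S(t)}$. Data consists of equal-size packets, and each $\Gamma_{\vec S}$ is a finite set of non-negative integer vectors. A packet moves at most one hop per slot. A session is a source-destination pair, and packets for destination $c$ may be limited to a link set $\mathcal L_c$.

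The channel state and the vector of arrivals are jointly i.i.d. over slots, with a distribution $\pi$ of finite support. Let $M$ bound all link rates and per-session arrivals. Our policies drop arrivals that are not admitted at once, so they need no transport reservoir. An infinitely backlogged session is represented by a sufficiently large constant arrival process. All policies are *causal*: they use present and past observations and independent random choices.

Number the packets of a session $1,2,\dots$ in order of admission. At the end of slot $t$, define:

- $F(t)$, the largest $k\ge0$ such that packets $1,\dots,k$ have all been delivered;
- the *resequencing backlog* $Q(t)$, the number of delivered packets numbered above $F(t)$;
- the *reordering window* $W(t)$, the highest delivered number minus $F(t)$, or zero if nothing has been delivered.

Clearly $Q(t)\le W(t)$. We bound $W$ from above and $Q$ from below. An overbar denotes the lim sup of the time average of the expectation. We write $Q_{max}$ for the least constant that bounds $Q(t)$ almost surely for all $t$. *Throughput* is the lim inf of the expected number of deliveries per slot.

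### A. Routes and Tokens

By [1, Theorem 1], a rate vector lies in $\Lambda$ exactly when some randomized rule, depending only on the current channel state, has mean link rates that carry a multicommodity flow with those rates within the sets $\mathcal L_c$.

Decomposing this flow into paths and discarding cycles shows that the feasible points of (1) are the rate vectors of *plans*. A plan consists of such a rule, with mean link rates $\bar\mu_l$, and a set of simple routes with positive rates for each session. The route rates sum to at most $\bar\mu_l$ on link $l$, and to $r_m\le\lambda_m$ for session $m$.

Fix an optimal plan and apply its rule in every slot. Independently give each unit of rate on link $l$ to at most one route through $l$, choosing a route of rate $f$ with probability $f/\bar\mu_l$. We call this unit a *token* for that hop of the route. Likewise, each arrival of session $m$ becomes an *admission token* with probability $r_m/\lambda_m$.

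Sessions use only their own tokens, so we can describe a single session with positive rate. It has $K$ routes. Route $j$ has $h_j\le N$ hops and rate $f_j\ge\phi>0$, and it keeps its own queues at its intermediate nodes, which we call relays. Put $r=\sum_jf_j\le M$ and $p_j=f_j/r$.

To assign a list of packets *proportionally*, give the $k$th packet of the list to the first route $j$ that has received fewer than $p_jk$ of the preceding ones. Such a route exists. After $k$ assignments each count is below $p_jk+1$ and the counts sum to $k$, so each is within $K$ of $p_jk$.

### B. Dynamic Control in Cycles

Let $V$ be a large integer. The constants $\eta$, $\kappa'$, and $\kappa$ below are fixed in Section IV. Every cycle starts with no packet of the session in the network, and we restart the numbering at 1.

- *Fill:* Use admission tokens to admit $\kappa V$ packets. Then place $V$ packets at each relay of each route. Route $j$ uses the first $(h_j-1)V$ packets assigned to it, with lower numbers placed farther along. Move one packet at a time, in increasing order.
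- *Run:* Use every admission token to admit a packet and every hop token to move a packet, until the stopping time $T$ defined below.
- *Drain:* Admit nothing. Move the lowest-numbered undelivered packet to the destination, and repeat until none is left. Unassigned packets use route 1.

Count time from the start of the run. For any token stream, let $X(t)$ be its number of tokens in slots $1,\dots,t$, and write $X(s,t]=X(t)-X(s)$. The admission stream $X_0$ has *nominal rate* $r$, and the stream $X_{j,i}$ for hop $i$ of route $j$ has nominal rate $f_j$. Put $D_j=X_{j,h_j}$ and $D=\sum_jD_j$. During the run, these count deliveries.

The time $T$ is the first $t$ at which one of the following holds:

1. $t=V^2$.
2. $|X(t)-ft|>V/8$ for some stream $X$ of nominal rate $f$.
3. An alarm variable $Z(t)$ exceeds a threshold $z^*$.

The three algorithms differ in the alarm and in which packet a token carries.

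**Algorithm PRIORITY.** The odd-numbered packets are assigned proportionally in advance. At the end of slot $t$, the even numbers $k\in(D(t-1),D(t)]$ are assigned in increasing order. Packet $k$ goes to the first route $j$ that owns fewer than $D_j(t)$ of the packets $1,\dots,k-1$. Such a route exists because $k-1<D(t)$. At every hop of a route, including the first, even packets have strict priority over odd ones, and each class is served in increasing order. The alarm is

$$
Z(t)=\max_X\ \max_{0\le s\le t}\Big\{\big|X(s,t]-f(t-s)\big|-\eta(t-s)\Big\},\qquad z^*=\kappa'\log V. \tag{2}
$$

**Algorithm WINDOW.** Let $B=\lceil 3NM/\phi\rceil V$, and assign packets $1,\dots,B$ proportionally. For each packet that route $j$ delivers in the run, it is assigned the lowest unassigned packet. Every route serves its packets in increasing order. With $\Delta_j=D_j-p_jD$ and $\tau=\lceil(2B+KV)/r\rceil$, the alarm is

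$$
Z(t)=\max_j\ \max_{\max(t-\tau,0)\le s\le t}\big|\Delta_j(t)-\Delta_j(s)\big|,\qquad z^*=\kappa'\sqrt{V\log V}. \tag{3}
$$

**Algorithm SEQUENTIAL.** The fill uses the lowest-numbered packets. In the run, each first-hop token takes the lowest-numbered packet at the source. Relays serve each route in increasing order. There is no alarm.

### C. Intuition for the Priority Policy

A relay needs a large stock of packets to absorb channel fluctuations, and the stock must be committed long before it is delivered. PRIORITY forms the stock from odd packets, so every second position in the delivery sequence remains open. A route that has been fast takes more of the open positions, and a slow route takes fewer. All routes therefore advance through their odd packets in step. The even packets load each hop to only one half, and so they cross the network quickly even though the route as a whole is saturated.

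### D. Algorithm Performance

*Theorem 1:* Fix a network as above, with $\pi$ known. There are constants $C$ and $V_0$ such that, for every integer $V\ge V_0$, each of the three algorithms achieves utility at least $g^*-C/V$ and keeps the total network backlog below $CV$ at all times. For every session:

(a) PRIORITY yields $\overline W\le C$, and $W(t)\le C\log V$ for all $t$.

(b) WINDOW is order-preserving and yields $\overline W\le C\sqrt V$, and $W(t)\le C\sqrt{V\log V}$ for all $t$.

(c) SEQUENTIAL is sequential and order-preserving, and yields $W(t)\le CV$ for all $t$.

## IV. Performance Analysis

We analyze one session. We use only that its token vector is i.i.d. over slots, that each stream has at most $M$ tokens per slot, and that

$$
\text{the mean of each stream is within } 1/V \text{ of its nominal rate.} \tag{4}
$$

The streams may be dependent within a slot. The tolerance in (4) is needed only in Section VI. Throughout, $V$ is sufficiently large, and all constants depend only on $K,N,M,\phi$.

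### A. Feasibility of the Run

For $V\ge 8M$, the stopping rule gives

$$
|X(t)-ft|\le V/4\qquad\text{for every stream and all } t\le T. \tag{5}
$$

If all tokens have been used through slot $t$, relay $i$ of route $j$ holds $V+X_{j,i}(t)-X_{j,i+1}(t)$ packets. This lies in $[V/2,\,3V/2]$. By induction, every token at a relay finds a packet.

For the moment, suppose that the source holds all the packets $1,2,\dots$. Under this supposition we verify the following for each algorithm, with a constant $C_1$ that does not depend on $\kappa$:

$$
\text{for } t<T,\text{ every packet sent by the end of slot } t+1 \text{ has number at most } D(t)+C_1V. \tag{6}
$$

By (5), the number of packets actually admitted, $\kappa V+X_0(t)$, is within $KV$ of $\kappa V+D(t)$. We choose an integer $\kappa\ge C_1+K$. Then every packet is admitted before it is needed, so the supposition changes nothing. The session's backlog never exceeds $(\kappa+K)V$.

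### B. Reordering Under PRIORITY

*Lemma 1:* If $\eta$ is a sufficiently small positive constant, PRIORITY satisfies (6), and $W(t)=O(1+Z(t))$ for all $t\le T$.

*Proof:* Write $e(s,t)=1+Z(t)+\eta(t-s)$. For $u\le v\le t$, the identity $X(u,v]=X(u,t]-X(v,t]$ and (2) give

$$
|X(u,v]-f(v-u)|\le 2Z(t)+2\eta(t-v)+\eta(v-u).
$$

Consequently, for $s\le u\le v\le t$,

$$
|X(u,v]-f(v-u)|\le 2e(s,t),\qquad 1+Z(s)\le 2e(s,t). \tag{7}
$$

Three times below, a term $f_j(t-s)/2$ absorbs a term $O(\eta(t-s))$. The implied constants do not depend on $\eta$, and we fix $\eta$ small enough for all three uses.

Let $b_j(k)$ be the number of odd packets up to $k$ that belong to route $j$, so that $b_j(k)=p_jk/2+O(1)$. Let $E_j(t)$ be the number of even packets assigned to $j$ by the end of slot $t$. Define the surplus

$$
\sigma_j(t)=E_j(t)+b_j(D(t))-D_j(t).
$$

The first two terms count the packets up to $D(t)$ that $j$ owns, so $\sum_j\sigma_j(t)=0$. By (7) and $p_jr=f_j$,

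$$
\sigma_j(t)-\sigma_j(s)=E_j(s,t]-\tfrac12f_j(t-s)+O(e(s,t)). \tag{8}
$$

*Step 1: The surpluses are small.* Let $s\le t$ be the last slot in which $j$ was assigned an even packet, or $s=0$ if there is none. If $k$ is the last such packet, then $j$ owns at most $D_j(s)$ of the packets $1,\dots,k$, and $D(s)-k\le KM$. Thus $\sigma_j(s)\le KM$, which also holds when $s=0$. Since $E_j(s,t]=0$, (8) gives $\sigma_j(t)\le O(1+Z(t))$. The surpluses sum to zero, so

$$
|\sigma_j(t)|=O(1+Z(t)). \tag{9}
$$

Using (9) at both endpoints of (8), together with (7), we obtain for all $s\le t$

$$
E_j(s,t]=\tfrac12f_j(t-s)+O(e(s,t)). \tag{10}
$$

*Step 2: Few even packets are in transit.* Let $E_{j,i}(t)$ count the even packets that have crossed hop $i$, and let $E_{j,0}=E_j$. Put $t_{h_j}=t$. For $i=h_j,\dots,1$, let $t_{i-1}$ be the last slot up to $t_i$ in which hop $i$ carried an odd packet, or $0$ if there is none.

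In that slot, all even packets waiting for hop $i$ crossed it. After that slot and through $t_i$, all tokens of hop $i$ carried even packets. As $E_{j,i-1}$ grows by at most $KM$ per slot,

$$
E_{j,i}(t_i)\ge E_{j,i-1}(t_{i-1})-KM+X_{j,i}(t_{i-1},t_i].
$$

This also holds when $t_{i-1}=0$. Sum over $i$, put $s=t_0$, and apply (7) and (10):

$$
0\le E_j(t)-E_{j,h_j}(t)\le-\tfrac12f_j(t-s)+O(e(s,t))\le O(1+Z(t)). \tag{11}
$$

*Step 3: Even packets are on time.* No even packet above $D(t)$ has been sent. Suppose an even packet $k\le D(t)$, assigned to $j$ in slot $s$, is undelivered at time $t$. Then so are the $E_j(s,t]$ even packets assigned to $j$ in later slots. By (10) and (11), $\tfrac12f_j(t-s)=O(e(s,t))$, and hence $t-s=O(1+Z(t))$. Therefore

$$
D(t)-k\le KM(t-s+1)=O(1+Z(t)).
$$

*Step 4: Odd packets are on time.* By (9) and (11), the number of odd packets delivered by route $j$ is

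$$
D_j(t)-E_{j,h_j}(t)=b_j(D(t))+O(1+Z(t)). \tag{12}
$$

These are its lowest-numbered odd packets, and $b_j(k)-b_j(D(t))=p_j(k-D(t))/2+O(1)$.

Steps 3 and 4 give a constant $C$ such that all packets below $D(t)-C(1+Z(t))$ are delivered and none above $D(t)+C(1+Z(t))$ is. This bounds $W(t)$.

Finally, (5) gives $Z(t)\le V/2$, and the relays of a route hold at most $3NV/2$ packets. By (12), at most $b_j(D(t))+O(V)$ odd packets enter route $j$ by the end of slot $t+1$. This proves (6). □

### C. Reordering Under WINDOW and SEQUENTIAL

*Lemma 2:* Both algorithms satisfy (6). For $t\le T$, WINDOW has $W(t)=O(1+Z(t))$ and SEQUENTIAL has $W(t)=O(V)$.

*Proof:* Under WINDOW, route $j$ always owns at least $p_jB-K\ge2NV$ undelivered packets. At most $3NV/2$ of them are at relays, so every first-hop token finds a packet. The highest assigned number is $B+D(t)$, which gives (6).

Let $a_j(k)$ count the packets up to $k$ that are assigned to $j$. Then $a_j(B+D(s))=a_j(B)+D_j(s)$. Fix $k\ge0$ with $|k-D(t)|\le B$, and let $s\le t$ be the first time at which $B+D(s)\ge k$. If $s>0$, then $k$ is within $KM$ of $B+D(s)$. If $s=0$, the proportional assignment applies. In both cases,

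$$
a_j(k)=p_jk+\Delta_j(s)+O(1).
$$

Also $D(s,t]\le2B$, while (5) gives $D(s,t]\ge r(t-s)-KV$. Hence $t-s\le\tau$, and

$$
a_j(k)-D_j(t)=p_j(k-D(t))+O(1+Z(t)).
$$

Take $y=\lceil C(1+Z(t))\rceil$ with $C$ large. Since $Z$ increases by at most $2KM$ per slot, $Z(t)\le z^*+2KM$, so $y\le B$ for large $V$. Then $a_j(D(t)+y)\ge D_j(t)$ for every $j$. Likewise $a_j(D(t)-y)\le D_j(t)$ whenever $D(t)\ge y$. Route $j$ has delivered exactly its first $D_j(t)$ packets, so $W(t)\le2y$.

Under SEQUENTIAL, the packets sent form an initial segment of length $D(t)+O(V)$, which gives (6). If packet $F(t)+1$ is unsent, then $W(t)=0$. Otherwise suppose it entered route $j$ in slot $s$, with $s=0$ for the fill. The $X_{j,1}(s,t]$ packets behind it on that route are still at relays, so (5) gives $t-s=O(V)$. Thus only $O(V)$ higher-numbered packets have been sent. □

### D. Derivation of Theorem 1

The alarm variables are functions of the tokens alone, so they are defined for all $t$, including $t>T$.

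For (2), let $V\ge2/\eta$. Hoeffding's inequality [13] and (4) give, for $z\ge0$,

$$
\Pr[Z(t)>z]\le2(KN+1)\sum_{k\ge1}\exp\!\Big(-\frac{2(z+\eta k/2)^2}{kM^2}\Big)\le Ce^{-cz}. \tag{13}
$$

For (3), the increments of $\Delta_j$ are i.i.d. and bounded, with mean $O(1/V)$, and $\tau=O(V)$. The maximal form of Hoeffding's inequality, applied to the increments in reverse order, gives

$$
\Pr[Z(t)>z]\le Ce^{-cz^2/V}. \tag{14}
$$

Choose $\kappa'$ so that $\Pr[Z(t)>z^*]\le V^{-3}$ in each case. The probability of an alarm within $V^2$ slots is then at most $1/V$.

Now consider the first $\lfloor\gamma V^2\rfloor$ slots, where $\gamma\le1/16$. By (4), the error in a stream's mean contributes at most $V/16$ to $|X(t)-ft|$. By Kolmogorov's inequality, its centered sum exceeds $V/16$ in magnitude with probability at most $256\gamma M^2$. For a small constant $\gamma$, a union bound gives $\Pr[T\ge\gamma V^2]\ge1/2$. Hence

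$$
\gamma V^2/2\le\mathbb E\{T\}\le V^2. \tag{15}
$$

In any slot, a given stream has a token with probability at least $\phi/(2M)$. The fill and the drain wait for $O(V)$ tokens in succession, so their expected duration is $O(V)$.

The cycles are i.i.d., and each delivers $\kappa V+X_0(T)$ packets. By Wald's identity and the renewal-reward theorem, the throughput is at least

$$
\frac{(r-1/V)\,\mathbb E\{T\}}{\mathbb E\{T\}+O(V)}=(1-O(1/V))\,r. \tag{16}
$$

A non-negative concave function satisfies $g(\theta r)\ge\theta g(r)$ for $0\le\theta\le1$. Summing over sessions gives the utility bound. The backlog bound was shown in Section IV-A.

The window $W$ is zero during the fill and cannot increase during the drain. In the run, $Z(t)\le z^*+2KM$. Lemmas 1 and 2 therefore give all the bounds on $W(t)$.

By (13), the expected sum of $W$ over a PRIORITY cycle is $O(V^2)+O(V\log V)$. By (14), for WINDOW it is $O(V^{5/2})+O(V\sqrt{V\log V})$. Dividing by the expected cycle length and using (15) gives the bounds on $\overline W$. The ordering properties in (b) and (c) hold in all three phases by construction. □

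The renewal-reward theorem also gives (16) and the average window bounds almost surely, as sample-path averages.

## V. Lower Bounds for Arbitrary Policies

We return to the network of Section II, initially empty, and enlarge the class of policies to allow coding.

Let the packet contents $P_1,P_2,\dots$ be independent and uniform on a finite alphabet, and measure entropy $H$ in packets. An ON link carries at most one symbol of this alphabet. The source may send any function of finitely many packets, and a relay may send any function of the symbols it has received. The choice of functions may depend causally on the channel states and on random choices, but not on packet contents. All nodes know these states and choices. Entropies are computed for each fixed sample path of states and choices, and so they are random variables.

Let $Y(t)$ be the list of symbols received at the destination. Let $F(t)$ be the largest $k$ such that $P_{\le k}=(P_1,\dots,P_k)$ is a function of $Y(t)$, and define

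$$
Q(t)=H(Y(t))-F(t)=H\big(Y(t)\mid P_{\le F(t)}\big).
$$

This is the information that has been received but cannot yet be released in order. Throughput is $\liminf_t\mathbb E\{H(Y(t))\}/t$. Without coding, these definitions agree with Section III.

*Theorem 2:* There are absolute constants $c>0$ and $V_0$ such that, for $V\ge V_0$, every causal policy with throughput at least $1-1/V$ on the two-relay network satisfies the following.

(a) With arbitrary coding, $\overline Q\ge c$ and $Q_{max}\ge c\log V$.

(b) Suppose the symbols that each relay has sent always form a prefix of those it has received. Then, with arbitrary coding at the source, $\overline Q\ge c\sqrt V$ and $Q_{max}\ge c\sqrt{V\log V}$.

(c) Suppose there is no coding or duplication, and at all times at most $\ell$ packets have left the source ahead of a lower-numbered unsent packet. Then $\overline Q\ge cV-\ell$.

Theorems 1 and 2 establish Table I, since sequential policies have $\ell=0$. Part (c) also shows that bounded reordering at the destination requires, without coding or duplication, reordering of order $V$ at the source.

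*Corollary 1:* On the two-relay network with $g(r)=r$, CLC1 and CLC2 with a FIFO source queue have $\overline Q=\Omega(V)$.

*Proof:* By [1, Theorems 2 and 3], these algorithms admit packets at rate $1-O(1/V)$ and have finite time-average expected backlog. The backlog has bounded increments, so its expectation is $o(t)$. The delivered rate therefore equals the admitted rate, and (c) applies with $\ell=0$. □

### A. Wasted Opportunities and Monotone Sets

Let $w(s,t]$ be the number of ON slots on the two last hops during $(s,t]$, minus $H(Y(t))-H(Y(s))$. It is at least the number of unused ON slots on those hops. Let $w'(s,t]$ be the number of unused ON slots on the first hops.

The source has sent at least $H(Y(t))$ symbols by time $t$. Hence $w(0,t]$ and $w'(0,t]$ each have expectation at most $t-\mathbb E\{H(Y(t))\}$. Averaging over $t$ with $n$ fixed gives

$$
\overline{w(t,t+n]}\le n/V,\qquad\overline{w'(t,t+n]}\le n/V. \tag{17}
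$$

Call a nonempty subset of $\mathbb R^2$ a *chain* if any two of its points are comparable coordinatewise. Distances below are in the maximum norm.

*Lemma 3:* Let $n$ be even, and let $J=(J_a,J_b)$ count the ON slots of the last hops in $n$ given slots. If $\mathcal C$ is a chain independent of $J$, and $x$ is an integer with $1\le x\le n/8$, then

$$
\Pr[\operatorname{dist}(J,\mathcal C)\ge x]\ge q_n(x)\triangleq15^{-2}e^{-32x^2/n}.
$$

*Proof:* Condition on $\mathcal C$. It cannot meet both of the quadrants $\{u>n/2>v\}$ and $\{u<n/2<v\}$. Suppose it misses the first. Then the distance is at least $x$ whenever $J_a\ge n/2+x$ and $J_b\le n/2-x$. These events are independent, and each has probability at least $e^{-16x^2/n}/15$ by [14, Prop. 7.3.2]. The other case is symmetric. □

### B. Derivation of Theorem 2(a)

Let $\mathcal A(t)$ and $\mathcal B(t)$ be the symbols received by relays $a$ and $b$ through slot $t$. Fix a horizon $T$ and define

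$$
\Phi(t)=I\big(\mathcal A(T);\mathcal B(T)\mid Y(t)\big).
$$

Each symbol added to $Y$ is a function of $\mathcal A(T)$ or of $\mathcal B(T)$. By the chain rule, $\Phi$ is non-increasing, as in the standard argument for secret key agreement [15]. Moreover, $\Phi(0)\le H(\mathcal A(T))+H(\mathcal B(T))-H(Y(T))$. Hence

$$
\mathbb E\{w(0,T]+\Phi(0)\}\le2\big(T-\mathbb E\{H(Y(T))\}\big). \tag{18}
$$

Fix an integer $k\ge1$ and put $n=2k-1$. At a time $t\le T-n$, let $R=P_{\le F(t)+k}$. Say that a relay is *ready* if its received symbols together with $Y(t)$ determine $R$. Choose a relay that is not ready if there is one, and otherwise choose $a$.

Consider the event that, in each of the next $n$ slots, the chosen relay has its first hop OFF and its last hop ON, while the other relay has its last hop OFF. Given the past, this event has probability $8^{-n}$. We claim that on this event

$$
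w(t,t+n]+\Phi(t)-\Phi(t+n)\ge k-\max\{Q(t),Q(t+n)\}. \tag{19}
$$

If $Y(t+n)$ does not determine $R$, then $F(t+n)\le F(t)+k-1$. The entropy of $Y$ has grown by at most $k-1+Q(t+n)$, so $w(t,t+n]\ge k-Q(t+n)$.

If $Y(t+n)$ does determine $R$, the chosen relay was ready, and so both were. Given $Y(t)$, the variable $R$ is then a function of $\mathcal A(T)$ and also of $\mathcal B(T)$. Thus

$$
\Phi(t)=H(R\mid Y(t))+I\big(\mathcal A(T);\mathcal B(T)\mid Y(t),R\big)\ge k-Q(t)+\Phi(t+n).
$$

The last step conditions on the new symbols, which cannot increase the mutual information, and uses the fact that $Y(t+n)$ determines $R$. This proves (19).

The left side of (19) is always non-negative. Sum it over consecutive blocks of $n$ slots, apply (18), and let $T\to\infty$. For $k=1$ we obtain $2/V+2\overline Q\ge1/8$. If $Q_{max}$ is finite, the choice $k=\lceil Q_{max}\rceil+1$ gives $2/V\ge8^{-n}/n\ge16^{-n}$, with $n=2\lceil Q_{max}\rceil+1$. Both claims follow. □

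### C. Derivation of Theorem 2(b)

Choose an even $n$ with $V/48\le n\le V/24$. Let $G_t$ be the event that both relays hold at least $n$ unsent symbols at time $t$.

*Step 1: The relay queues are long.* Let $U(t)$ be the queue length at one relay, and put $\psi(u)=\max(n-u,0)^2$. If both of its links used every ON slot, $U$ would change by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This raises the expectation of $\psi$ by $1/2$ when $U(t)<n$, and never lowers it.

Each unused ON slot changes the new value of $\psi$ by at most $2n+1\le3n$. If $v$ is the number of these in slot $t+1$, then

$$
\mathbb E\{\psi(U(t+1))-\psi(U(t))\}\ge\tfrac12\Pr[U(t)<n]-3n\,\mathbb E\{v\}.
$$

The function $\psi$ is bounded on $u\ge0$. Averaging over time, summing over both relays, and using (17) yields

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr[G_t]\ge1-\frac{12n}V\ge\frac12. \tag{20}
$$

*Step 2: Deliveries stay near a chain.* On $G_t$, let $\mathbf a$ and $\mathbf b$ be the first $n$ symbols in the two queues, and write $Y=Y(t)$. Define

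$$
\rho=2n-H(\mathbf a,\mathbf b\mid Y),\qquad\alpha(k)=I(\mathbf a;P_{\le k}\mid Y),\qquad\beta(k)=I(\mathbf b;P_{\le k}\mid Y).
$$

The set $\mathcal C=\{(\alpha(k),\beta(k)):k\ge0\}$ is a chain determined at time $t$.

In the next $n$ slots the relays deliver prefixes $\mathbf a_{\le i}$ and $\mathbf b_{\le j}$. Write $F=F(t+n)$ and $Q=Q(t+n)$. We have $H(\mathbf a_{\le i}\mid Y)\ge i-\rho$ and $H(\mathbf a_{\le i}\mid Y,P_{\le F})\le Q$, and similarly for $\mathbf b_{\le j}$. Therefore

$$
\alpha(F)\ge i-\rho-Q,\qquad\beta(F)\ge j-\rho-Q.
$$

On the other hand, $Y$ and the $i+j$ new symbols determine $P_{\le F}$, so

$$
\alpha(F)+\beta(F)\le I(\mathbf a;\mathbf b\mid Y)+H(P_{\le F}\mid Y)\le\rho+i+j.
$$

Thus $(i,j)$ is within $Q+2\rho$ of $\mathcal C$. If $J$ counts the last-hop ON slots in $(t,t+n]$, then

$$
\operatorname{dist}(J,\mathcal C)\le Q(t+n)+2\rho+w(t,t+n]. \tag{21}
$$

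*Step 3: Redundancy is waste.* With conditional probability at least $1/4$, each last hop is ON at least $n$ times in $(t,t+2n]$. In that event, $2n$ of the ON slots account for $\mathbf a$ and $\mathbf b$, which add at most $2n-\rho$ to $H(Y)$. Each remaining ON slot adds at most one. Hence $w(t,t+2n]\ge\rho$ in that event.

It follows that $\mathbb E\{\rho\,1_{G_t}\}\le4\,\mathbb E\{w(t,t+2n]\}$. Together with (17) and (21), this gives

$$
\overline{1_{G_t}\max\{\operatorname{dist}(J,\mathcal C)-Q(t+n),\,0\}}\le\frac{18n}V\le1. \tag{22}
$$

*Step 4: Conclusion.* Apply Lemma 3 conditionally on the past. With $x=\lceil\sqrt n\rceil$, (20) and (22) give

$$
\overline Q\ge\tfrac12x\,q_n(x)-1=\Omega(\sqrt V).
$$

For the peak, assume $Q_{max}<\infty$ and take $x=\lceil Q_{max}+\sqrt n\rceil$. If $x>n/8$, then $Q_{max}=\Omega(V)$. Otherwise, (20) and (22) give $\frac12\sqrt n\,q_n(x)\le1$. This implies $x^2\ge\frac n{64}\log n-O(n)$, and so $Q_{max}=\Omega(\sqrt{V\log V})$. □

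### D. Derivation of Theorem 2(c)

Let $\nu(u)\in\mathbb Z^2$ count the packets sent to the two relays through slot $u$, and let $d(u)\in\mathbb Z^2$ count the packets they have delivered. Fix a block $(t,t+n]$, and write $F=F(t+n)$ and $Q=Q(t+n)$.

Let $y\in\mathbb Z^2$ count how many of the packets $1,\dots,F$ used each relay. Both coordinates of $d(t+n)-y$ lie in $[0,Q]$.

Let $u\le t+n$ be the first time by which all these packets had left the source. If $u>0$, at most $\ell$ packets above $F$ had left by time $u-1$. Hence both coordinates of $\nu(u)-y$ lie in $[0,\ell+1]$, and this is trivially true if $u=0$. So $d(t+n)$ is within $Q+\ell+1$ of $\nu(u)$.

Put $\nu^\circ(u)=\nu(u)$ for $u\le t$. For $t<u\le t+n$, let $\nu^\circ(u)$ be $\nu(t)$ plus the first-hop ON counts in $(t,u]$. Then $\nu^\circ(u)$ is within $w'(t,t+n]$ of $\nu(u)$.

The chain $\mathcal C=\{\nu^\circ(u)-d(t):0\le u\le t+n\}$ depends only on the past and on the first-hop channels. It is therefore independent of the last-hop ON counts $J$ of the block, and

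$$
\operatorname{dist}(J,\mathcal C)\le Q(t+n)+\ell+1+w(t,t+n]+w'(t,t+n].
$$

Let $c_0=15^{-2}e^{-32}$. Choose an even $x$ with $c_0V/8\le x\le c_0V/4$, and put $n=x^2$. Lemma 3 and (17) give

$$
\overline Q+\ell+1\ge c_0x-\frac{2x^2}V\ge\frac{c_0^2V}{16}.
$$

This completes the proof of Theorem 2. □

## VI. Control With Unknown Statistics

The algorithms of [1] do not need to know $\pi$. Ours can also do without it, after an initial transient.

*Corollary 2:* Suppose the controller knows the topology, the rate sets, the utilities, and $M$, but not $\pi$. Each of the three algorithms can be modified so that, for $V\ge V_0$, the bounds of Theorem 1 hold with probability one. Here averages are sample-path averages, the per-slot bounds hold from some finite time on, and $C$ and $V_0$ may depend on $\pi$.

*Proof:* The controller stores an empirical distribution $\hat\pi$, initially that of the first slot. Let $g^*(\hat\pi)$ be the optimal utility under $\hat\pi$. Among the plans for $\hat\pi$ with utility at least $g^*(\hat\pi)-1/V$, the controller selects by a fixed rule one that admits the largest bound $\phi\in\{1,\frac12,\frac14,\dots\}$ on its route rates. It runs the algorithm with this plan, or idles if $V$ is too small for that $\phi$.

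When the current empirical distribution differs from $\hat\pi$ by more than $V^{-2}$ in the $\ell_1$ norm, the controller drains all sessions, updates $\hat\pi$, and restarts. Each drain ends almost surely, because a stream with positive mean under $\hat\pi$ has positive mean under $\pi$.

The empirical distributions converge almost surely. Hence there are finitely many restarts, and the final estimate satisfies $\|\hat\pi-\pi\|_1\le V^{-2}$. In particular, (4) holds when $V\ge M$.

Let $\pi_{min}$ be the least positive entry of $\pi$, and put $\theta=1-1/(V^2\pi_{min})$. Then $\hat\pi\ge\theta\pi$ and $\pi\ge\theta\hat\pi$ entrywise. Multiplying route rates by $\theta$ therefore turns a plan for either distribution into a plan for the other, and it retains a fraction $\theta$ of the utility.

For large $V$, the scaled version of a fixed optimal plan for $\pi$ is thus among the candidates. The selected $\phi$ is then bounded below independently of $V$, and the selected plan has utility at least $g^*-O(1/V)$. The number of routes is bounded by the number of simple paths. So Section IV applies with constants independent of $V$.

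Finally, there are only countably many pairs of a start time and an empirical distribution within $V^{-2}$ of $\pi$. With probability one, the uninterrupted algorithm satisfies the bounds for all these pairs simultaneously. The actual trajectory eventually coincides with one of them. □

## VII. Conclusion

For packet networks with i.i.d. channels and arrivals, the $[O(1/V),O(V)]$ utility-backlog guarantee can be combined with constant average reordering and a logarithmic reordering window, without confining routes. In the worst case these orders cannot be improved, even by coding. They require sources that transmit out of sequence and relays that allow overtaking.

Our algorithms use current delivery counts and a common stopping signal, and their constants depend on the smallest route rate. It remains open whether the same orders can be reached using only the neighbor-to-neighbor information of backpressure.
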